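\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}

\title[When rank loss blocks linear interpolation]{When rank loss blocks linear interpolation in output space: a classification of activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The adapted (Gauss--Newton) gradient flow moves the outputs of a neural network along a straight line while the Jacobian has full rank. For shallow networks on normalized inputs, we determine all non-polynomial analytic activations for which enough width makes rank loss harmless. They are the solutions of
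\[
(1+\beta z^2)\sigma''+\gamma z\sigma'+\delta\sigma=0,\qquad \beta\geq0 .
\]
For these, with one neuron per scalar label and from almost every initialization, the line is followed to zero loss unless the parameters diverge. At a larger finite width the map from parameters to outputs is open, so no convex loss has a spurious local minimum. For every other activation, spurious local minima and blocked trajectories persist at arbitrarily large width. The first class contains $\erf$, $\arctan$, $\sin$ and the Gaussian smoothing of ReLU. The second contains $\tanh$, softplus and GELU.
\end{abstract}

\maketitle

\section{Introduction}

Training a neural network means minimizing a cost which is convex in the outputs but not in the parameters. Chen \cite{chen} introduced an adapted gradient flow which follows the geometry of output space. Chen and Ewald \cite{CE} showed that for the $L^2$ cost it is, after a change of time, linear interpolation between the initial outputs and the labels. Their conclusion requires the Jacobian to have full rank along the entire trajectory. For a wide network the rank is full almost everywhere, but this does not settle the matter, since the flow may be attracted to the exceptional set.

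We ask whether enough width removes this obstruction, for almost every initialization and at any distance from the kernel regime. For the standard gradient flow, the corresponding question is whether enough width removes spurious local minima. Apart from quadratic activations and linearly independent inputs, the known answers to that question are mostly negative \cite{FA,PS,DLS}.

We answer both questions for shallow networks with an analytic activation and inputs on the unit sphere. The answers coincide, and are positive exactly when the activation solves a certain second order differential equation (Theorem \ref{thm:main}). We say that such an activation is of elliptic type, because each neuron then solves an elliptic equation in its own parameters. In this case, width $QN$ suffices for $N$ samples and $Q$ outputs (Theorem \ref{thm:generic}). At a larger width, independent of the positions of the inputs, the output map is open (Theorem \ref{thm:open}). This excludes spurious local minima for all labels and all convex losses. To our knowledge, no such result was available for a non-polynomial analytic activation when the number of samples is arbitrary relative to the input dimension.

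For every other activation, we construct open sets of training inputs on which the adapted flow is blocked with positive probability, for almost all labels and at every width $m\geq3$ (Theorem \ref{thm:negative}). So the rank hypothesis of \cite{CE} cannot be removed for $\tanh$ networks of any finite width, although it can be weakened to boundedness for $\erf$ networks.

Section \ref{sec:applications} gives consequences for the standard gradient flow, for deep networks and for smoothings of ReLU. Section \ref{sec:related} discusses earlier work, and the appendix lists the facts from real analytic geometry that we use.

\section{Main results}\label{sec:main}

Throughout, $\sigma:\R\to\R$ is real analytic and not a polynomial. We consider
\begin{align}\label{net}
f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad u_j=(a_j,w_j)\in\R^Q\times\R^M,
\end{align}
with parameters $\theta=(u_1,\dots,u_m)\in\R^K$. Training inputs $x_1,\dots,x_N\in\R^M$ are \emph{admissible} if $|x_i|=1$ and $x_i\neq\pm x_{i'}$ for $i\ne i'$. Hidden biases are covered by replacing $x_i$ with $(x_i,1)/\sqrt2$. Put $n=QN$. The output map $F:\R^K\to\R^n$ is
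\begin{align}
F(\theta)=\big(f_\theta(x_i)\big)_{i\leq N}=\sum_{j=1}^m\phi(u_j),\qquad
\phi(a,w):=\big(a\,\sigma(w\cdot x_i)\big)_{i\leq N}.
\end{align}
We write $D=D[\theta]$ for its Jacobian, and $\cC_y=\frac12|F-y|^2$ for the cost with labels $y\in\R^n$.

The adapted gradient flow is $\partial_s\theta=-(D^TD)^+\nabla\cC_y=-D^+(F-y)$, where $D^+$ is the pseudoinverse. While $\rk D=n$, the substitution $t=1-e^{-s}$ turns it into
\begin{align}\label{flow}
\partial_t\theta=D^+\big(y-F(\theta_0)\big),\qquad\theta(0)=\theta_0 ;
\end{align}
see \cite{CE}. We allow solutions to pass through isolated instants of rank loss.

\begin{defi}
Let $\rk D[\theta_0]=n$ and $F(\theta_0)\neq y$. A \emph{linear solution} is a continuous curve $\theta:[0,T)\to\R^K$, $0<T\leq1$, starting at $\theta_0$, such that $\rk D=n$ and \eqref{flow} hold outside a set of times with no accumulation point in $[0,T)$. It is \emph{maximal} if no linear solution properly extends it. A maximal linear solution is \emph{blocked} if $T<1$ and $|\theta(t)|$ does not tend to infinity as $t\to T$.
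\end{defi}

Maximal linear solutions exist, and they are unique up to the first loss of rank. Every linear solution satisfies
\begin{align}\label{line}
F(\theta(t))=(1-t)F(\theta_0)+ty .
\end{align}
Thus along a maximal solution that is not blocked, either the parameters diverge or the cost equals $e^{-2s}\cC_y(\theta_0)$ for all $s\geq0$.

\begin{defi}
The activation $\sigma$ is of \emph{elliptic type} if there are $\beta\geq0$ and $\gamma,\delta\in\R$ with
\begin{align}\label{ode}
(1+\beta z^2)\,\sigma''(z)+\gamma z\,\sigma'(z)+\delta\,\sigma(z)=0\qquad\text{for all }z\in\R .
\end{align}
\end{defi}

\begin{thm}\label{thm:main}
The following are equivalent. Statements (ii)--(iv) are understood to hold for all $M,N,Q$, all admissible inputs, and all sufficiently large $m$.
\begin{enumerate}
\item[(i)] $\sigma$ is of elliptic type.
\item[(ii)] $F$ is an open map.
\item[(iii)] For almost every $y$, every local minimizer of $\cC_y$ has zero cost.
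\item[(iv)] For every $y$ and almost every $\theta_0$, no maximal linear solution is blocked.
\end{enumerate}
Under (i), statements (iii) and (iv) hold for every $m\geq QN$.
\end{thm}

\begin{remark}
The theorem concerns obstructions at finite parameter values. We do not exclude that $|\theta(t)|\to\infty$ at some time $T<1$.
\end{remark}

We will use a standard independence property of admissible inputs:
\begin{align}\label{indep}
\sum_i\mu_i\,\sigma(w\cdot x_i)=0\ \text{ for all }w\quad\Longrightarrow\quad\mu=0 .
\end{align}
Indeed, expansion at $w=0$ gives $\sum_i\mu_ix_i^{\otimes l}=0$ for infinitely many $l$, while the Gram matrix $((x_i\cdot x_{i'})^l)$ tends to the identity. Consequently, for $m\geq N$ the map $F$ is onto, and $D$ has rank $n$ at some point. By analyticity it has rank $n$ almost everywhere.

\vspace{1ex}
\noindent\textbf{Notation.} The \emph{leading form} of a nonzero analytic function near $0$ is the lowest nonzero homogeneous term of its Taylor series. Its degree is the \emph{order} of the function. ``Definable'' has the meaning given in the appendix, where facts (A1)--(A3) are stated. A \emph{rational ball} is a closed ball with rational center and radius.

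\subsection{Continuation through rank loss}

The first step applies to any analytic model.

\begin{prop}\label{prop:continue}
Let $F:\R^K\to\R^n$ be analytic. Suppose that for almost every $y'$, every local minimizer of $\cC_{y'}$ has zero cost. Then for every $y$ and almost every $\theta_0$ with $\rk D[\theta_0]=n$, no maximal linear solution is blocked.
\end{prop}

\begin{proof}
Fix $y$. On $\{F\neq y\}$ define
\[
R=|F-y|,\qquad \Pi=(F-y)/R\in S^{n-1},\qquad \cM_\omega=\Pi^{-1}(\omega).
\]

\emph{Step 1: for almost every $\omega$, $R$ has no local minimum on $\cM_\omega$.}
Otherwise there is a rational ball $B\subset\{F\neq y\}$ such that, for a set of $\omega$ of positive measure, the minimum $\rho(\omega)$ of $R$ over $B\cap\cM_\omega$ is attained in the interior of $B$. This set and the function $\rho$ are definable. By (A1) and (A2), the set contains a nonempty open set $\Omega$ on which $\rho$ is analytic. Every point of the hypersurface
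\[
\Sigma=\{y+\rho(\omega)\omega:\omega\in\Omega\}
\]
is the image of an interior point of $B$. The open set $O=\{y+r\omega:\omega\in\Omega,\ 0<r<\rho(\omega)\}$ does not meet $F(B)$.

Let $\nu$ be the unit normal of $\Sigma$ pointing into $O$. For $z$ in a small piece of $\Sigma$ and small $\epsilon>0$, the open ball of radius $\epsilon$ about $y'=z+\epsilon\nu(z)$ lies in $O$. Hence $\cC_{y'}$ has a local minimum of value $\epsilon^2/2$. These $y'$ fill an open set, contrary to the hypothesis.

By Sard's theorem, almost every $\omega$ is also a regular value of $\Pi$. Since $\Pi$ is a submersion wherever $\rk D=n$, the direction $\omega=\Pi(\theta_0)$ has both properties for almost every $\theta_0$ of full rank. Fix such a $\theta_0$, and write $\cM=\cM_\omega$ and $R_0=R(\theta_0)$.

\emph{Step 2: the flow as a gradient flow on $\cM$.}
The set $\cM$ is an analytic submanifold, closed in $\{F\neq y\}$, with tangent space $D^{-1}(\R\omega)$. On it, $\ran D+\R\omega=\R^n$. So the critical points of $R|_\cM$ are exactly the points with $\rk D<n$. At any other point the tangent space is the orthogonal sum $\ker D\oplus\R D^+\omega$, and the gradient of $R|_\cM$ is $D^+\omega/|D^+\omega|^2$. Thus \eqref{flow} reads
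\begin{align}\label{gradM}
\partial_t\theta=-R_0\,\frac{\grad R}{|\grad R|^2},\qquad R(\theta(t))=(1-t)R_0 .
\end{align}

\emph{Step 3: continuation.}
Suppose that a linear solution has an accumulation point $\theta_*$ as $t\to T<1$. Then $\theta_*\in\cM$ and $R(\theta_*)=(1-T)R_0$. By (A3), $\theta_*$ has a compact neighborhood $U\subset\cM$ in which all critical points lie on the level $R(\theta_*)$, and in which solutions of \eqref{gradM} satisfy
\begin{align}\label{speed}
|\partial_t\theta|\leq C|t-T|^{\alpha-1}
\end{align}
for some $\alpha>0$. This bound is integrable. Hence the solution eventually stays in $U$, has full rank just before $T$, and converges to $\theta_*$.

By Step 1, there are $\theta_k\to\theta_*$ in $\cM$ with $R(\theta_k)=(1-t_k)R_0$ and $t_k>T$. Solve \eqref{gradM} forward from $\theta_k$ at time $t_k$. By \eqref{speed}, for large $k$ these solutions stay in $U$ up to a common time $T+\epsilon$, and at time $t$ they are within $C'(t-T)^\alpha$ of $\theta_k$. A subsequence converges locally uniformly on $(T,T+\epsilon)$ to a solution of \eqref{gradM}, which tends to $\theta_*$ as $t\downarrow T$. This extends the given linear solution, which was therefore not maximal.
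\end{proof}

\subsection{A single neuron of elliptic type}

Assume \eqref{ode}. For $u=(a,w)$ let
\[
S_u=\diag\big(I_Q,(I_M+\beta ww^T)^{1/2}\big).
\]

\begin{lemma}\label{lem:harmonic}
There is $k_0=k_0(\sigma,N)$ with the following property. For all admissible inputs, all $u$ and all $\lambda\in\R^n\setminus\{0\}$, the function
\[
p(\xi)=\lambda\cdot\big(\phi(u+S_u\xi)-\phi(u)\big)
\]
is nonzero, has order at most $k_0$, and has a harmonic leading form. In particular, the leading form takes positive values.
\end{lemma}

\begin{proof}
Write $\lambda=(\lambda_i)$ with $\lambda_i\in\R^Q$. Then $G:=\lambda\cdot\phi$ equals $a\cdot g(w)$, where $g(w)=\sum_i\lambda_i\sigma(w\cdot x_i)$.

By \eqref{ode} and induction, the $l$-th derivative at $s=0$ of $\sum_i\mu_i\sigma(z_i+st_i)$ is a fixed polynomial $P_l$ in the $6N$ quantities
\[
\mu_i,\quad t_i,\quad z_i,\quad(1+\beta z_i^2)^{-1},\quad\sigma(z_i),\quad\sigma'(z_i).
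\]
By Hilbert's basis theorem, there is $k_0$ such that $P_0,\dots,P_{k_0-1}$ generate the ideal of all the $P_l$. Suppose that the Taylor series of $p$ vanishes through degree $k_0$. Then $g=\nabla_aG$ vanishes at $w$ together with its derivatives of order less than $k_0$. Restricting each component of $g$ to lines through $w$, we obtain $g\equiv0$. This contradicts \eqref{indep}.

Since $|x_i|=1$ and $G$ is linear in $a$, equation \eqref{ode} gives
\begin{align}\label{pde}
\Delta_aG+\tr\big((I+\beta ww^T)\nabla_w^2G\big)+\gamma\,w\cdot\nabla_wG+\delta\,G=0 .
\end{align}
Let $p_k$ be the leading form of $p$. If $k=1$, it is harmonic. If $k\geq2$, then $\nabla G(u)=0$, and so $G(u)=a\cdot\nabla_aG(u)=0$. The term of degree $k-2$ in the expansion of \eqref{pde} at $u+S_u\xi$ is then $\Delta p_k$, which must vanish. Finally, a nonzero harmonic form of positive degree has mean zero on the sphere, so it takes both signs.
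\end{proof}

\subsection{One neuron per label}

Lemma \ref{lem:harmonic} shows that every neuron can improve its correlation with the residual. The improvement may be of high order, however, while the accompanying change of the outputs costs a quadratic term. The next proof shows that this term is harmless for generic labels.

\begin{thm}\label{thm:generic}
Let $\sigma$ be of elliptic type, let the inputs be admissible, and let $m\geq QN$. For almost every $y$, every local minimizer of $\cC_y$ has zero cost. For every $y$ and almost every $\theta_0$, no maximal linear solution is blocked.
\end{thm}

\begin{proof}
The second claim follows from the first by Proposition \ref{prop:continue}.

Suppose the first claim fails. Then there is a rational ball $B$ such that, for a set of $y$ of positive measure, $V(y)=\min_B\cC_y$ is positive and attained in the interior of $B$. By (A1) and (A2), on some nonempty open set $Y$ there is an analytic choice $\theta(y)=(u_j(y))_j$ of an interior minimizer. Put
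\[
\lambda(y)=y-F(\theta(y))\neq0 .
\]
Since $D^T\lambda=0$, we have $\nabla V=\lambda$. Thus $\nabla\lambda$ is symmetric. Differentiating $V=\frac12|\lambda|^2$ gives $\lambda=(\nabla\lambda)\lambda$, so $\lambda\in\ran\nabla\lambda$. Define
\[
\psi_j(y,\xi)=\phi(u_j(y)+\xi)-\phi(u_j(y)),\qquad p_j(y,\xi)=\lambda(y)\cdot\psi_j(y,\xi).
\]
The order $k_j(y)$ of $p_j(y,\cdot)$ is finite and upper semicontinuous in $y$. It is at least $2$, because $D^T\lambda=0$. After shrinking $Y$, we may assume that all $k_j$ and the rank of $\nabla\lambda$ are constant. Fix $y\in Y$.

\emph{Case 1: all $k_j$ equal $2$.}
By Lemma \ref{lem:harmonic} there are vectors $\xi_j$ with $h_j:=\nabla_\xi^2p_j(y,0)[\xi_j,\xi_j]>0$. Since $\rk D<n\leq m$, some nonzero vector $(c_1\xi_1,\dots,c_m\xi_m)$ lies in $\ker D$. The second derivative of $\cC_y$ in this direction is $-\sum_jc_j^2h_j<0$. This is a contradiction.

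\emph{Case 2: $k:=k_j\geq3$ for some $j$.}
We drop the index $j$. The Taylor coefficients of $p$ in $\xi$ of degree less than $k$ vanish throughout $Y$, so $\nabla_yp=O(|\xi|^k)$. On the other hand,
\[
\nabla_yp=(\nabla\lambda)\,\psi+(\partial_yu)^T\big(\nabla_\xi p(y,\xi)-\nabla_\xi p(y,0)\big),
\]
and the last term is $O(|\xi|^{k-1})$. If $P$ is the orthogonal projection onto $\ran\nabla\lambda(y)$, it follows that
\begin{align}\label{small}
|P\psi(y,\xi)|=O(|\xi|^{k-1}).
\end{align}

The remaining component of $\psi$ can be absorbed into the labels. By the constant rank theorem, $\lambda$ is locally a submersion onto a manifold $\Lambda$. By the symmetry of $\nabla\lambda$, the tangent space of the fiber through $y$ equals $(T_{\lambda(y)}\Lambda)^\perp$ at each of its points. This fiber is therefore an open piece of the affine space $y+\ker P$. For small $\xi$, the point $y'=y+(I-P)\psi$ lies on it, so $V(y')=\frac12|\lambda(y)|^2$.

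Now evaluate $\cC_{y'}$ at the parameter obtained from $\theta(y)$ by adding $\xi$ to $u_j$. Since $P\lambda=\lambda$,
\[
\tfrac12|\lambda|^2=V(y')\leq\tfrac12|\lambda-P\psi|^2=\tfrac12|\lambda|^2-p+\tfrac12|P\psi|^2 .
\]
By \eqref{small}, $p(y,\xi)\leq C|\xi|^{2k-2}$. Since $2k-2>k$, the leading form of $p$ is nowhere positive. This contradicts Lemma \ref{lem:harmonic}.
\end{proof}

\subsection{Openness of the output map}

To treat all labels, we move many neurons at once. Harmonicity makes a random displacement of a neuron almost unbiased in output space. Once the sizes of the displacements are balanced, their sum can be corrected to hit any nearby output.

\begin{thm}\label{thm:open}
Let $\sigma$ be of elliptic type. There is $m_0=m_0(\sigma,M,N,Q)$ such that $F$ is an open map for all $m\geq m_0$ and all admissible inputs.
\end{thm}

\begin{proof}
The positive constants $c,C$ below depend only on $\sigma,M,N,Q$. Fix $\theta$ and set
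\[
\psi_j(\xi)=\phi(u_j+S_{u_j}\xi)-\phi(u_j).
\]
We must show that the sums $\sum_j\psi_j(\xi_j)$, with the $\xi_j$ in an arbitrarily small ball, cover a neighborhood of $0$.

\emph{Step 1: uniform estimates at small scales.}
Let $\eta$ be uniformly distributed in the unit ball of $\R^{Q+M}$. Write $\|p\|^2=\E|p(\eta)|^2$, and let $\|p\|_{C^2}$ be the $C^2$ norm on the ball of radius $2$. Let $\mathcal H$ be the space of harmonic polynomials of degree at most $k_0$ that vanish at $0$. Every $q\in\mathcal H$ has $\E q(\eta)=0$, and the norms $\|q\|$, $\|\nabla q\|$ and $\|q\|_{C^2}$ are equivalent on $\mathcal H$.

Choose a basis $p_1,\dots,p_n$ of $\{\lambda\cdot\psi_j:\lambda\in\R^n\}$ adapted to the filtration by order. Its leading forms are linearly independent, and they lie in $\mathcal H$ by Lemma \ref{lem:harmonic}. If $p_i$ has order $d_i$, then $r^{-d_i}p_i(r\,\cdot)$ tends to its leading form in $C^2$ as $r\to0$. So for every $p=\lambda\cdot\psi_j(r\,\cdot)$ there is $q\in\mathcal H$ with $\|p-q\|_{C^2}\leq o(1)\|q\|$, uniformly in $\lambda$.

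Consequently there is $\rho_0>0$ such that, for all $j$, all $\lambda$ and $0\leq r\leq\rho_0$, the function $p=\lambda\cdot\psi_j(r\,\cdot)$ satisfies
\begin{align}\label{norms}
|\E p(\eta)|\leq m^{-1}\|p\|,\qquad\|p\|_{C^2}\leq C\|p\|,\qquad\|p\|\leq C\|\nabla p\| .
\end{align}
The radius $\rho_0$ may depend on $m$, $\theta$ and the inputs, but $C$ does not.

\emph{Step 2: balancing the neurons.}
Fix $0<\rho\leq\rho_0$. The matrix
\[
\Gamma_j(r)=\E\big[\psi_j(r\eta)\psi_j(r\eta)^T\big]
\]
is continuous in $r$ and vanishes at $r=0$. For $r>0$ it is positive definite, by Lemma \ref{lem:harmonic}. On the simplex $\{r_j\geq0,\ \sum_jr_j=\rho\}$ put $\Gamma=\sum_j\Gamma_j(r_j)$. The map
\[
(r_j)_j\longmapsto\Big(\frac\rho n\tr\big(\Gamma^{-1}\Gamma_j(r_j)\big)\Big)_j
\]
is continuous and sends the simplex, and each of its faces, into itself. The straight line homotopy to the identity preserves the boundary, so the map has degree one and is onto. Choose $(r_j)$ in the preimage of the barycenter, and set $\chi_j(\eta)=\Gamma^{-1/2}\psi_j(r_j\eta)$. Then
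\[
\E|\chi_j|^2=\frac nm,\qquad\sum_j\E\,\chi_j\chi_j^T=I .
\]
Applying \eqref{norms} to the components of $\chi_j$ gives
\begin{align}\label{balanced}
|\E\chi_j|\leq\frac{\sqrt n}{m^{3/2}},\qquad
\|\chi_j\|_{C^2}\leq\frac C{\sqrt m},\qquad
\sum_j\E\,(D\chi_j)(D\chi_j)^T\succeq2cI .
\end{align}

\emph{Step 3: an exact solution.}
Let $\eta_1,\dots,\eta_m$ be independent copies of $\eta$. Put
\[
b=\sum_j\chi_j(\eta_j),\qquad J_j=D\chi_j(\eta_j),\qquad A=\sum_jJ_jJ_j^T .
\]
By \eqref{balanced} and independence, $\E|b|^2\leq2n$ and $\E\|A-\E A\|_{\mathrm{HS}}^2\leq C/m$. For $m\geq m_0$, Markov's inequality gives a realization with $|b|\leq2\sqrt n$ and $A\succeq cI$. For $|z|\leq2\sqrt n+2$ define
\[
\Psi(z)=\sum_j\chi_j\big(\eta_j+J_j^TA^{-1}z\big).
\]
Each displacement $J_j^TA^{-1}z$ has norm at most $C/\sqrt m$. After increasing $m_0$, this is at most $1$, and Taylor's formula yields
\[
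|\Psi(z)-b-z|\leq m\cdot\frac C{\sqrt m}\cdot\frac Cm\leq1 .
\]
For $|v|\leq1$, the map $z\mapsto z+v-\Psi(z)$ therefore sends the ball of radius $2\sqrt n+2$ into itself. By Brouwer's theorem, $\Psi(z)=v$ has a solution. Thus every vector $\Gamma^{1/2}v$ with $|v|\leq1$ has the form $\sum_j\psi_j(\xi_j)$ with $|\xi_j|\leq2\rho$. Since $\Gamma$ is positive definite and $\rho$ is arbitrarily small, the theorem follows.
\end{proof}

The proof gives no explicit value of $m_0$, because $k_0$ comes from Hilbert's basis theorem.

\subsection{All other activations}

In this subsection $Q=1$.

\begin{thm}\label{thm:negative}
Suppose that $\sigma$ is not of elliptic type.
\begin{enumerate}
\item[(a)] Let $M\geq2$ and $N\geq(M+1)(M+2)/2$. For almost every choice of inputs on $S^{M-1}$, there is a nonempty open set of labels $y$ for which $\cC_y$ has a local minimum of positive cost at every width.
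\item[(b)] Let $M\geq8$ and $N=2M+3$. There is a nonempty open set of admissible inputs with the following property. For every $y$ outside a hyperplane and every $m\geq3$, the maximal linear solution is blocked for a nonempty open set of initializations.
\end{enumerate}
\end{thm}

We will repeatedly use the following observation. If $c_2z^2\sigma''+c_1z\sigma'+c_0\sigma$ is a polynomial, then
\begin{align}\label{euler}
c_0=c_1=c_2=0 .
\end{align}
Indeed, $c_2l(l-1)+c_1l+c_0$ must vanish for all large $l$ with $\sigma^{(l)}(0)\neq0$, and there are infinitely many such $l$.

\begin{lemma}\label{lem:nopde}
Let $\sigma$ not be of elliptic type, and let $M\geq2$. There is $w\in\R^M\setminus\{0\}$ such that an identity
\begin{align}\label{relation}
\sigma''(w\cdot x)\,x^TSx+\sigma'(w\cdot x)\,b\cdot x+c\,\sigma(w\cdot x)=0\quad\text{on }S^{M-1},
\end{align}
with $S$ positive semidefinite, forces $S=0$, $b=0$ and $c=0$.
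\end{lemma}

\begin{proof}
Suppose that for every $w\neq0$ there is such an identity with $S\neq0$. Average it over the orthogonal maps fixing $w$, and put $z=w\cdot x$. We obtain
\begin{align}\label{ode2}
(\alpha+\beta z^2)\sigma''+\gamma z\sigma'+c\sigma=0,
\end{align}
where $(\alpha,\beta)\neq0$, $\alpha\geq0$ and $\alpha+\beta|w|^2\geq0$. This holds for $|z|\leq|w|$, and hence on $\R$. The pairs $(\alpha,\beta)$ for which \eqref{ode2} holds with some $\gamma,c$ form a linear subspace of $\R^2$. Normalizing and letting $|w|\to\infty$, we find a nonzero pair in this subspace with $\alpha,\beta\geq0$. By \eqref{euler}, $\alpha>0$. So $\sigma$ is of elliptic type, a contradiction.

Hence for some $w\neq0$, \eqref{relation} forces $S=0$. The reflections fixing $w$ then show that $b$ is parallel to $w$, and \eqref{euler} gives $b=0$ and $c=0$.
\end{proof}

\begin{defi}
A \emph{configuration} consists of points $x_1,\dots,x_N\in\R^M$, not necessarily of unit length, weights $w_1,\dots,w_L\in\R^M$, and $\lambda\in\R^N$, subject to two conditions. First, the $N\times L(M+1)$ matrix $J$ with rows
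\[
\big(\sigma(w_l\cdot x_i),\ \sigma'(w_l\cdot x_i)\,x_i^T\big)_{l\leq L}
\]
has independent columns, and $J^T\lambda=0$. Second, the matrix
\[
H(\lambda)=\sum_i\lambda_i\,\sigma''(w_1\cdot x_i)\,x_ix_i^T
\]
is negative definite. The \emph{corank} is $\dim\ker J^T=N-L(M+1)$.
\end{defi}

A configuration persists under small perturbations of the points, since $\ker J^T$ varies continuously. It is also preserved by the substitution $x_i\mapsto Ax_i$, $w_l\mapsto A^{-T}w_l$ with $A$ invertible.

\begin{lemma}\label{lem:config}
Let $X\subset\R^M$ be a connected analytic submanifold. Suppose that an identity
\begin{align}\label{relationL}
\sigma''(w_1\cdot x)\,x^TSx+\sum_{l\leq L}\big(\sigma'(w_l\cdot x)\,b_l\cdot x+c_l\,\sigma(w_l\cdot x)\big)=0\quad\text{on }X,
\end{align}
with $S$ positive semidefinite, forces $S$ and all $b_l,c_l$ to vanish. If $N\geq L(M+1)+M(M+1)/2$, then almost every $N$-tuple of points of $X$ belongs to a configuration with these weights.
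\end{lemma}

\begin{proof}
The left sides of \eqref{relationL}, with $S$ any symmetric matrix, form a space of analytic functions of dimension at most $N$. Evaluation at almost every $N$-tuple is injective on this space. For such a tuple, $J$ has independent columns. Suppose that the subspace $\{H(\lambda):J^T\lambda=0\}$ contains no definite matrix. By separation, some positive semidefinite $S\neq0$ is orthogonal to it. The vector $(\sigma''(w_1\cdot x_i)x_i^TSx_i)_i$ then lies in $\ran J$. By injectivity this gives an identity \eqref{relationL}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negative}(a)]
Lemmas \ref{lem:nopde} and \ref{lem:config} give a configuration with $L=1$ for almost every choice of inputs. Let $y=\phi(1,w_1)+\lambda$. For one neuron, $(1,w_1)$ is a critical point of the cost. Its Hessian $J^TJ-\diag(0,H(\lambda))$ is positive definite. For every nearby label $y'$ there is therefore a nearby critical point $(a',w')$, with residual $\lambda'=y'-\phi(a',w')\neq0$. The function $g(w)=\sum_i\lambda'_i\sigma(w\cdot x_i)$ has zero value, zero gradient and negative definite Hessian at $w'$. So $g\leq0$ near $w'$.

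For any $m$, let $\theta'$ consist of $m$ copies of $(a'/m,w')$. For $\theta$ near $\theta'$, convexity of the cost in the outputs gives
\[
\cC_{y'}(\theta)\geq\cC_{y'}(\theta')-\sum_ja_j\,g(w_j)\geq\cC_{y'}(\theta')>0 .\qedhere
\]
\end{proof}

These minima need not obstruct the adapted flow, since a generic line misses sets of codimension two in output space. For part (b) we need corank one.

\begin{lemma}\label{lem:corank}
Let $\sigma$ not be of elliptic type, and let $M\geq8$. There is a configuration of corank one with $L=2$ and admissible points in $S^{M-1}$.
\end{lemma}

\begin{proof}
We work on the cylinders $S^1\times\R^d$, and return to the sphere at the end.

\emph{Step 1: a configuration on $S^1\times\R$.}
Write $x=(\bar x,t)$. Let $w_1=(w,0)$, with $w\in\R^2$ from Lemma \ref{lem:nopde}, and let $w_2=(0,0,1)$. In an identity \eqref{relationL}, the term
\[
\sigma'(t)\,(\bar b_2\cdot\bar x+b_{2,3}t)+c_2\sigma(t)
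\]
must be a polynomial in $t$ for each $\bar x$. Comparing $\bar x$ with $-\bar x$ gives $\bar b_2=0$, and then \eqref{euler} gives $b_{2,3}=c_2=0$. The coefficient of $t^2$ in what remains gives $S_{33}=0$, so the last row and column of $S$ vanish. The coefficient of $t$ gives $b_{1,3}=0$. The other coefficients vanish by Lemma \ref{lem:nopde}. Thus Lemma \ref{lem:config} gives a configuration on $S^1\times\R$ of any corank $\kappa\geq6$. We take $\kappa=M-2$.

\emph{Step 2: one more coordinate and one more point lower the corank by one.}
Consider a configuration on $S^1\times\R^d$ of corank $\kappa\geq2$, whose weights are those of Step 1 padded with zeros. Put $s_l(x)=\sigma'(w_l\cdot x)$. After a perturbation within the cylinder, we may assume that all $s_1(x_i)$ are nonzero and that the ratios $q_i=s_2(x_i)/s_1(x_i)$ are distinct. Choose a further point $x_*$ of the cylinder with $s_1(x_*)\neq0$ and $\sigma''(w_1\cdot x_*)\neq0$, whose ratio $q_*$ differs from all $q_i$.

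Next choose $\nu\in\lambda^\perp$ such that
\begin{align}\label{nu}
\nu\notin(\ker J^T)^\perp,\qquad\sum_i\frac{\lambda_i\nu_i}{q_i-q_*}\neq0 .
\end{align}
Each condition excludes only a proper subspace of $\lambda^\perp$. For the first, this is because $\kappa\geq2$. For the second, it is because the $q_i$ are distinct and $\lambda$ has at least two nonzero entries, as $H(\lambda)$ is definite. Set
\[
t_i=\frac{\nu_i}{(q_i-q_*)\,s_1(x_i)} .
\]
The new points are $(x_i,t_i)$ and $(x_*,1/\epsilon)$, and the new weights are $(w_l,0)$. Multiply the last row of the new matrix by $\epsilon$. As $\epsilon\to0$, the result converges, up to the order of columns, to
\[
J_0=\begin{pmatrix}J&(t_is_1(x_i))_i&(t_is_2(x_i))_i\\0&s_1(x_*)&s_2(x_*)\end{pmatrix}.
\]
A vector $(\mu,\mu_*)$ lies in $\ker J_0^T$ exactly when
\[
J^T\mu=0,\qquad\nu\cdot\mu=0,\qquad\mu_*s_1(x_*)=-\sum_i\frac{\mu_i\nu_i}{q_i-q_*} .
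\]
By \eqref{nu}, this kernel has dimension $\kappa-1$, so $J_0$ has independent columns. The kernel contains a vector $(\lambda,\lambda_*)$ with $\lambda_*\neq0$.

For small $\epsilon\neq0$ the new matrix therefore has independent columns, and it is annihilated by a vector $(\lambda+o(1),\,\epsilon(\lambda_*+o(1)))$. The corresponding matrix $H$ is
\[
\begin{pmatrix}H(\lambda)+o(1)&O(1)\\O(1)&\epsilon^{-1}\big(\lambda_*\sigma''(w_1\cdot x_*)+o(1)\big)\end{pmatrix}.
\]
This is negative definite for small $\epsilon$ of the appropriate sign.

\emph{Step 3: return to the sphere.}
After $M-3$ applications of Step 2, we have a configuration of corank one with points $(\bar x_i,t_i)\in S^1\times\R^{M-2}$. For small $\epsilon>0$, perturb these to $(\sqrt{1-\epsilon^2|t_i|^2}\,\bar x_i,\,t_i)$, and then apply $A=\diag(I_2,\epsilon I_{M-2})$. The resulting points lie on $S^{M-1}$. A final perturbation makes them admissible.
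\end{proof}

Part (b) follows from Lemma \ref{lem:corank}, the persistence of configurations, and the next proposition.

\begin{prop}\label{prop:fold}
Suppose that the inputs belong to a configuration of corank one. Let $m>L$ and $\lambda\cdot y\neq0$. For a nonempty open set of $\theta_0$, the solution of \eqref{flow} converges at a time $T<1$ to a point of rank $N-1$. No continuous curve satisfying \eqref{line} extends it past $T$.
\end{prop}

\begin{proof}
Changing the signs of $y$ and of all $a_j$ if necessary, assume $\lambda\cdot y>0$. Denote the weights of the configuration by $w_l^*$, and put $\varphi(w)=\phi(1,w)$. The output map of $L$ neurons has Jacobian $J$ at $((1,w_l^*))_l$. It therefore parametrizes a hypersurface through $z_*=\sum_l\varphi(w_l^*)$. Write this hypersurface locally as $\{h=0\}$, with $\nabla h(z_*)=\lambda$. Note that $\lambda\cdot z_*=0$.

Let $\theta_*$ be obtained by splitting the first neuron into $m-L+1\geq2$ equal parts. For $\theta$ near $\theta_*$ define, with sums taken over this cluster,
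\[
\bar a=\sum a_j,\qquad\bar w=\bar a^{-1}\sum a_jw_j,\qquad\xi_j=w_j-\bar w,\qquad v^2=\sum a_j|\xi_j|^2 .
\]
Let $\bar z$ be the output obtained by replacing the cluster with the single neuron $(\bar a,\bar w)$. Then $h(\bar z)=0$. Since $\sum a_j\xi_j=0$,
\[
F(\theta)=\bar z+\tfrac12W+O(v^3),\qquad W:=\sum a_j\nabla^2\varphi(\bar w)[\xi_j,\xi_j].
\]
As $H(\lambda)$ is negative definite, in a neighborhood $U$ of $\theta_*$ we have $|W|\leq Cv^2$, $\lambda\cdot W\leq-cv^2$, and
\begin{align}\label{wall}
-Cv^2\leq h(F(\theta))\leq-cv^2 .
\end{align}

The parameter direction which moves each $w_j$ in the cluster with velocity $\xi_j/v^2$ has norm at most $C/v$. Its image under $D$ is $W/v^2+O(v)$. This vector is bounded and uniformly transverse to $\lambda^\perp=\ran D[\theta_*]$. After shrinking $U$, we conclude that wherever $v>0$,
\begin{align}\label{inverse}
\rk D=N,\qquad\|D^+\|\leq C/v\leq C'|h(F)|^{-1/2}.
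\end{align}

Take $\theta_0$ close to $\theta_*$ with $v>0$, and put $h_0=|h(F(\theta_0))|$. Since $\lambda\cdot(y-z_*)>0$, we may assume $\partial_th(F(\theta(t)))\geq c$ while the solution is in $U$. By \eqref{inverse}, its length before $h(F)$ reaches zero is at most $C\sqrt{h_0}$. So it stays in $U$ and converges at a time $T\leq Ch_0<1$ to a point with $h(F)=0$. There $v=0$, so the rank is $N-1$. Just after $T$ the line \eqref{line} lies in $\{h>0\}$, which does not meet $F(U)$ by \eqref{wall}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:open} gives (i)$\Rightarrow$(ii). An open map sends a local minimizer of $\cC_y$ to a local minimizer of $z\mapsto|z-y|^2$, so (ii)$\Rightarrow$(iii). Proposition \ref{prop:continue} gives (iii)$\Rightarrow$(iv), and Theorem \ref{thm:negative}(b) gives (iv)$\Rightarrow$(i). The last assertion is Theorem \ref{thm:generic}.
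\end{proof}

\begin{remark}
If arbitrary inputs are allowed, no activation qualifies. Take $M=L=1$ and $w_1=1$. By \eqref{euler} and Lemma \ref{lem:config}, almost every triple of real inputs belongs to a configuration of corank one. So Proposition \ref{prop:fold} applies to every $\sigma$.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Standard gradient flow and other losses}

Openness does not refer to a particular loss or to particular labels.

\begin{coro}\label{cor:convex}
Let $\sigma$ be of elliptic type, let the inputs be admissible, and let $m\geq m_0$. For every convex $\ell:\R^{QN}\to\R$, every local minimizer of $\ell\circ F$ is global. If $\ell$ is also analytic, every Lyapunov stable equilibrium of $\partial_s\theta=-\nabla(\ell\circ F)$ is a global minimizer.
\end{coro}

\begin{proof}
By Theorem \ref{thm:open}, the output of a local minimizer is a local minimizer of $\ell$, and hence a global one. For an analytic function, the Lyapunov stable equilibria of the gradient flow are exactly the local minimizers \cite{AK}.
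\end{proof}

This covers the $L^2$ loss and the softmax cross-entropy loss considered in \cite{CE}. We make no claim that the standard flow avoids degenerate saddles. It takes infinite time to reach one, whereas the adapted flow in Proposition \ref{prop:continue} crosses its points of rank loss in finite time.

\subsection{Deep networks}

The width $m_0$ does not depend on the positions of the inputs, so these may themselves be learned. Consider
\begin{align}\label{deep}
f(x)=f^0_\vartheta(x)+\sum_{j=1}^ma_j\,\sigma\big(w_j\cdot h_\vartheta(x)\big),\qquad|h_\vartheta(x)|=1,
\end{align}
where $f^0_\vartheta$ and $h_\vartheta$ are arbitrary parametrized maps. An example is a residual network whose last block begins with a normalization and is followed by a linear readout.

\begin{coro}
Let $\sigma$ be of elliptic type and $m\geq m_0$, and train \eqref{deep} with a convex loss. At every local minimizer that is not global, two training inputs satisfy $h_\vartheta(x_i)=\pm h_\vartheta(x_{i'})$.
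\end{coro}

\begin{proof}
Otherwise the features are admissible. By Theorem \ref{thm:open}, varying only the $a_j$ and $w_j$ then covers a neighborhood of the current output. That output therefore minimizes the convex loss.
\end{proof}

\subsection{Sigmoids and smoothings of ReLU}

Let $\Phi$ be the standard normal distribution function. Direct differentiation shows that the following activations satisfy \eqref{ode}:
\[
\begin{array}{l|c}
\sigma(z)&(\beta,\gamma,\delta)\\\hline
\erf z&(0,2,0)\\
\arctan z&(1,2,0)\\
\sin z,\ \cos z&(0,0,1)\\
e^{-z^2/2}&(0,1,1)\\
z\Phi(z)+\Phi'(z)\quad\text{(Gaussian smoothing of ReLU)}&(0,1,-1)\\
\tfrac12\big(z+\sqrt{1+z^2}\big)\quad\text{(squareplus)}&(1,1,-1)
\end{array}
\]
A solution of \eqref{ode} continues analytically along every complex path that avoids the zeros of $1+\beta z^2$. This rules out $\tanh$, the logistic function, softplus and SiLU, whose derivatives are meromorphic with infinitely many poles. GELU, $\sigma(z)=z\Phi(z)$, violates \eqref{ode} at $z=0$, since $\sigma(0)=0\neq\sigma''(0)$.

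Chen and Ewald point out that the training dynamics of a smoothed ReLU network may depend on the smoothing. Our results show that it does so qualitatively. Being of elliptic type is invariant under $\sigma\mapsto\epsilon\sigma(\cdot/\epsilon)$. At every smoothing scale $\epsilon>0$, Gaussian smoothing and squareplus therefore fall under Theorems \ref{thm:generic} and \ref{thm:open}, while softplus and GELU fall under Theorem \ref{thm:negative}.

\section{Some related work}\label{sec:related}

\subsection*{Gauss--Newton flows}
Convergence of natural gradient descent for wide networks near a random initialization is proved in \cite{ZMG}. Arbel, Menegaux and Wolinski \cite{AMW} prove convergence of the Gauss--Newton flow in the absence of blow-up, and exclude blow-up when the initial output layer is nearly optimal. Applying Sard's theorem to the direction of the residual, as in Proposition \ref{prop:continue}, goes back to Smale's global Newton method \cite{smale}. Trajectories that enter or leave degenerate critical points of analytic functions are studied in \cite{NS}.

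\subsection*{Landscapes of wide networks}
Width at least $N$ is known to exclude spurious valleys \cite{VBB} and suboptimal basins \cite{LDS}. These results allow non-strict local minima. Critical points are global minimizers under additional nondegeneracy conditions \cite{NH,wang}. For quadratic activations, enough width excludes all spurious local minima \cite{SJL}. Local openness was used as a landscape criterion in \cite{NR}, for linear and pyramidal networks.

In the other direction, spurious local minima of arbitrarily wide smooth networks are constructed in \cite{PS,DLS}. The general construction in \cite{DLS} assumes generic inputs in Euclidean space, and so does not conflict with our results on the sphere. Neuron splitting and the matrix $H$ are due to Fukumizu and Amari \cite{FA}; see also \cite{DLS2}. Theorem \ref{thm:negative}(a) uses their mechanism. What we add on the negative side is the exact class of activations to which it applies, and the reduction to corank one needed to block the adapted flow.

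\subsection*{Harmonic functions}
Panigrahy, Rahimi, Sachdeva and Zhang \cite{PRSZ} used Earnshaw's theorem to analyze the population loss of teacher--student networks whose activations induce harmonic or related potentials. Their work is the closest precedent we know for Lemma \ref{lem:harmonic}. Here \eqref{pde} holds for each input separately, so neither a teacher nor an input distribution is needed. The proof of Theorem \ref{thm:open} is related to the topological construction of spherical designs in \cite{BRV}. Its balancing step resembles the reweighting of leverage scores in \cite{CLM}.

\appendix
\section{Real analytic geometry}

A set or map is \emph{definable} if it is definable in the o-minimal structure $\R_{\mathrm{an}}$, that is, if it is globally subanalytic. This class contains semialgebraic sets and the restrictions of analytic maps to closed balls. It is closed under first order definitions. We use the following facts; see \cite{DM} for the first two and \cite{loj} for the third.

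\begin{enumerate}
\item[(A1)] A definable subset of $\R^n$ or $S^{n-1}$ of positive measure has nonempty interior.
\item[(A2)] A definable family of nonempty sets has a definable selection. A definable map on an open set is analytic on a dense open subset.
\item[(A3)] Let $R$ be analytic on an analytic submanifold of $\R^K$, and let $\theta_*$ be a point of this submanifold. There are $c>0$ and $\alpha\in(0,1)$ such that $|\grad R|\geq c\,|R-R(\theta_*)|^{1-\alpha}$ near $\theta_*$.
\end{enumerate}

\end{document}
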